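# Tails of Classifier-Free Guidance: Arithmetic Extrapolation and Loss of Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Ma showed that deterministic classifier-free guidance (CFG) samples the product $p^\omega q^{1-\omega}$ multiplied by the exponential of a path integral. We ask what this correction does to the tails when sampling starts from pure noise, and we evaluate it in closed form in every dimension. Suppose that $p$ and $q$ have comparable tails. For exponential or lighter tails, the product is asymptotically exact. For power-law tails, CFG follows the *arithmetic* extrapolation $(\omega p+(1-\omega)q)_+$. Stretched-exponential tails give an explicit interpolation between the two. For tails heavier than exponential, there is a sharp critical weight above which the guided density is exactly zero far out in the disfavored directions. CFG with exact scores can therefore turn two everywhere positive densities into a compactly supported law. For a Gaussian class, this happens at every $\omega>1$ with a Student reference, and the threshold is $\omega=2$ with a Laplace reference. The tail law depends on a guidance schedule only through its value at pure noise.

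## 1 Introduction

A diffusion model generates data by transporting Gaussian noise along a field of score functions [1]. Conditional models usually add classifier-free guidance [2], which combines the scores of a conditional law $p$ and a reference law $q$:
$$\omega\nabla\log p_s+(1-\omega)\nabla\log q_s .$$
This is the score of $p_s^\omega q_s^{1-\omega}$, but the sampler does not output that product [3, 4].

Jiang and Ma [5] identified the missing factor for the probability flow ODE. It is the exponential of an integral of the squared score discrepancy along the sampling trajectory. They work on a finite horizon and simplify their formulas using the terminal condition $p_T=q_T$. Gaussian convolution is injective, so for distinct data laws this condition holds only at infinite noise. There the integral is improper.

This raises a question: *how large is the correction at an extreme sample, and can it remove that sample altogether?* The question matters whenever a conditional model is used to generate rare events. We answer it as follows.

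1. **Tail law: the path integral in closed form.** For power-law tails, and for tails $e^{-|x|^\alpha}$ with any $\alpha>0$, we find the asymptotics of the guided density, including the constant (Theorem 4.2). For power laws, the path integral is exactly what is needed to convert the geometric combination of $p$ and $q$ into the arithmetic one.

2. **Support: sharp critical weights.** Above an explicit weight, the guided density vanishes identically in the far part of a cone (Theorem 4.3). If the conditional law has lighter tails than a reference of shape $\alpha<2$, the output has compact support above the sharp threshold $2/(2-\alpha)$ (Theorem 4.4).

3. **Schedules: the weight at pure noise decides.** The results cover all schedules of bounded variation. The DG-CFG schedule of [5] keeps full support and reproduces the conditional tail in the setting of Theorem 4.2. Its time-balancing factor alone can lose support (Section 5).

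## 2 Preliminaries

### 2.1 Diffusion Models

Let $\gamma_s$ be the density of $N(0,sI)$ on $\mathbb R^n$, and write $\mu_s=\mu*\gamma_s$. We use the noise variance $s$ as time and stop sampling at a fixed $s_0>0$. The variance-preserving model reduces to this form on dividing the state by $\sqrt{\bar\alpha_t}$ and setting $s=(1-\bar\alpha_t)/\bar\alpha_t$. Pure noise corresponds to $s=\infty$.

For a point $(x,s)$, define
$$K(y)=e^{(2x\cdot y-|y|^2)/2s},\qquad F_\mu=\int K\,d\mu=\frac{\mu_s(x)}{\gamma_s(x)},\qquad m_\mu=\frac1{F_\mu}\int yK\,d\mu .$$
The measure $K\mu/F_\mu$ is the posterior law of the clean sample, and $\nabla\log\mu_s=(m_\mu-x)/s$. We also write
$$\rho=|x|,\qquad \theta=x/\rho,\qquad z=\rho/\sqrt s .$$

### 2.2 Classifier-Free Guidance

Throughout, $p_0$ and $q_0$ are probability measures with a finite moment of some order $\epsilon\in(0,1/4]$. The schedule $\omega:[s_0,\infty)\to\mathbb R$ is right-continuous and has finite total variation. Its weight at pure noise is
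$$w=\lim_{s\to\infty}\omega(s).$$
The characteristic $X_s=X_s^x$ solves
$$\dot X_s=\frac{X_s-m_\omega}{2s},\qquad m_\omega=\omega(s)m_p+(1-\omega(s))m_q,\qquad X_{s_0}=x. \tag{1}$$
The sampler solves the same ODE backward in $s$. Following [5], we set
$$L_s=\log(p_s/q_s),\qquad V_s=\omega(s)(\omega(s)-1)|\nabla L_s|^2 .$$

## 3 Related Work

### 3.1 Theory of CFG

The closest work is [5]. Its finite-horizon identity is our starting point, and we rederive the version we need. The potential $V$ also appears in the Feynman–Kac correctors of Skreta et al. [6]. Bradley and Nakkiran [3], Chidambaram et al. [4], and Wu et al. [7] analyzed Gaussian, Gaussian-mixture, and compactly supported examples. Pfrommer et al. [8] studied mode collapse under CFG. Cao et al. [9] proved that guided samples approach the target support for classes on disjoint compact convex sets. We study the reverse inclusion: whether guidance can reach the whole target support. At a positive cutoff, sub-Gaussian data never lose support (Theorem 4.4), so the standard examples do not show the effect.

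### 3.2 Guidance Schedules

Interval guidance [10], $\beta$-CFG [11], and DG-CFG [5] all weaken guidance at high noise. Our results determine the effect of this choice on the tails.

### 3.3 Heavy Tails

Pandey et al. [12] documented poor tail coverage by Gaussian diffusion models. Hammani and Boyer [13] showed that Brownian samplers remain light-tailed at a finite generation time, and Yu and Yu [14] gave sampling guarantees for heavy-tailed targets. With exact scores, the unguided sampler converges to its target as the horizon grows. The distortions found here persist in that limit.

Our proof splits the posterior into a bulk part and one large observation. This idea, and the variational problem used for $0<\alpha<1$, come from the large-deviation theory of heavy-tailed sums [15].

## 4 Tails of Classifier-Free Guidance

We first construct the law sampled from pure noise (Section 4.1). We then compute its tails (Section 4.2) and determine when it loses support (Section 4.3).

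### 4.1 Problem Formulation

Let $\hat r^S$ be the output density at $s_0$ when the sampler starts from $\gamma_S$ at time $S$. Define the reachable set
$$\Omega=\Big\{x:\ \sup_{s\ge s_0}|X_s^x|/\sqrt s<\infty\Big\}.$$

**Theorem 4.1 (Sampling from pure noise).** *The set $\Omega$ is open, and $|X_s^x|/\sqrt s\to\infty$ for $x\notin\Omega$. As $S\to\infty$, $\hat r^S$ converges in total variation to a probability density $\hat r$. This density vanishes outside $\Omega$. On $\Omega$ it is positive, and*
$$\log\frac{\hat r(x)}{q_{s_0}(x)}=\omega(s_0)L_{s_0}(x)+\int_{(s_0,\infty)}L_s(X_s^x)\,d\omega(s)-\frac12\int_{s_0}^\infty V_s(X_s^x)\,ds. \tag{2}$$

*Proof.* See Appendix A.1. ∎

For $\omega\equiv1$, the theorem gives $\hat r=p_{s_0}$. Any distortion of the tails of $\hat r$ is therefore due to guidance.

### 4.2 Exact Tail Law

Let $u_0(\rho)=\rho^{-n-a}$ with $a>0$, and let $u_\alpha(\rho)=e^{-\rho^\alpha}$ for $\alpha>0$.

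**Assumption $(T_\alpha)$.** Both $\mu\in\{p_0,q_0\}$ have continuous positive densities satisfying
$$\mu(y)=b_\mu(y/|y|)\,u_\alpha(|y|)\,\big(1+O(|y|^{-\epsilon})\big)\qquad(|y|\to\infty),$$
where $b_p,b_q$ are smooth positive functions on the unit sphere.

The function $\kappa=b_p/b_q$ is the limiting likelihood ratio in each direction. For $\alpha<1$, put
$$k=w\kappa+1-w,\qquad \nu=\frac{\alpha}{2(1-\alpha)},\qquad A=(1+2\nu)k-\nu(1+\kappa),$$
$$N(\delta)=(1+\nu)\kappa\delta^2+\big(k+\nu(1+\kappa)\big)\delta+\nu .$$

**Theorem 4.2 (Tail law).** *Assume $(T_\alpha)$. As $\rho\to\infty$, uniformly in $\theta$,*
$$\frac{p_{s_0}(\rho\theta)}{q_{s_0}(\rho\theta)}\to\kappa(\theta),\qquad \frac{\hat r(\rho\theta)}{q_{s_0}(\rho\theta)}\to M_\alpha(\kappa(\theta),w),$$
*where*
$$M_\alpha(\kappa,w)=\begin{cases}
(w\kappa+1-w)_+, & \alpha=0,\\[4pt]
\sqrt{\dfrac{\alpha\kappa}{2-\alpha}}\ \exp\Big(\dfrac A2\displaystyle\int_0^\infty\frac{d\delta}{N(\delta)}\Big), & 0<\alpha<1 \text{ and } N>0\text{ on }(0,\infty),\\[8pt]
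0, & 0<\alpha<1\text{ otherwise},\\[2pt]
\kappa^w, & \alpha\ge1 .
\end{cases}$$

*Proof.* See Appendices A.2 and A.3. ∎

For power-law tails, the theorem says
$$\boxed{\ \hat r=\big(w\,p_{s_0}+(1-w)\,q_{s_0}\big)_++o(q_{s_0})\qquad\text{as }|x|\to\infty.\ }$$
Favored extremes are amplified linearly in $w$, whereas the unnormalized product predicts exponential amplification. For $0<w<1$, averaging the two scores produces the tail of a mixture.

The mechanism is as follows. At low noise, a distant point is best explained by a distant clean sample. At high noise, it is best explained by a bulk sample and a large noise value. For $\alpha<1$, the posterior switches between these explanations across a thin front that moves outward with $s$. Asymptotically, the entire path integral is collected in this front. There the dynamics reduce to one ODE for the posterior odds $\delta$, whose positive equilibria are the positive zeros of $N$.

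### 4.3 Loss of Support

If $N$ changes sign, a characteristic can be caught by the front and carried to infinity. For $\kappa<1$, this sign change occurs exactly when $w$ exceeds
$$w_c(\alpha,\kappa)=\frac{\big(\sqrt{2-\alpha}+\sqrt{\alpha\kappa}\big)^2}{2(1-\alpha)(1-\kappa)}. \tag{3}$$

**Theorem 4.3 (Empty cones).** *Assume $(T_\alpha)$ with $0\le\alpha<1$. Let $\Theta$ be a compact set of directions on which $\kappa<1$ and $w>w_c(\alpha,\kappa)$. Then there is $R<\infty$ such that*
$$\hat r(\rho\theta)=0\qquad\text{for all }\rho\ge R,\ \theta\in\Theta .$$
*In particular, $\hat r$ has compact support if the two inequalities hold in every direction.*

*Proof.* See Appendix A.4. ∎

The threshold is sharp, because $M_\alpha>0$ for $w<w_c$. For power laws it is $w_c=1/(1-\kappa)$.

The next theorem treats a conditional law with lighter tails than the reference. It needs no asymptotic expansion, and $p_0$ need not have a density.

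**Theorem 4.4 (Lighter conditional tails).** *The set $\Omega$ is bounded in each of the following cases.*

*(a) For large $|y|$, $q_0(y)\ge c|y|^{-n-a}$. The law $p_0$ has a moment of some order $a'>a$. The schedule satisfies $(\omega(s)-1)\log s\to\infty$, as it does whenever $w>1$.*

*(b) For large $|y|$, $q_0(y)\ge e^{-C|y|^\alpha}$, where $0<\alpha<2$. For every $\Lambda$, $\int e^{\Lambda|y|^\alpha}dp_0<\infty$. The schedule satisfies $w>2/(2-\alpha)$.*

*Conversely, suppose that $\int e^{c|y|^\alpha}d(p_0+q_0)<\infty$ for some $c>0$. Then $\Omega=\mathbb R^n$ in each of the following cases.*

*(c) $0<\alpha<2$, the density of $q_0$ is a nonincreasing function of $|y|$, and $1<w<2/(2-\alpha)$.*

*(d) $\alpha=2$, with any schedule.*

*Proof.* See Appendix A.5. ∎

**Remark 4.5.** At a finite starting time the output has full support, but Theorem 4.1 shows that its mass on these empty regions tends to zero. In cases (a) and (b), the proof gives a radius $R$ independent of $S$. For large $S$, the mass $\hat r^S(|x|>R)$ is at most $S^{-a/2}$ in case (a), and at most $\exp(-cS^{\alpha/(2-\alpha)})$ in case (b).

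## 5 Consequences for Schedule Design

The proof of Theorem 4.2 shows that $M_\alpha(\kappa,1)=\kappa$ and $M_\alpha(\kappa,0)=1$. Under $(T_\alpha)$, the four schedules compared in [5] therefore behave as follows when their first sampling instant is pure noise.

| Schedule, in the form used in [5] | $w$ | Tail of $\hat r$ |
|---|---|---|
| Constant CFG | $\bar\omega$ | $M_\alpha(\kappa,\bar\omega)\,q_{s_0}$, possibly empty |
| Interval CFG | $1$ | $p_{s_0}$ |
| $\beta$-CFG | $0$ | $q_{s_0}$ |
| DG-CFG | $1$ | $p_{s_0}$ |

Thus the asymptotic tail of $\beta$-CFG ignores the condition, whatever its peak weight. There is also a guarantee of full support that needs no assumption on the tail shape.

**Proposition 5.1.** *If $\int_{s_0}^\infty|\omega(s)-1|\,ds/s<\infty$, then $\Omega=\mathbb R^n$.*

*Proof.* See Appendix A.5. ∎

In the variance-preserving model, $ds/s=\beta(t)\,dt/(1-\bar\alpha_t)$. DG-CFG takes $\omega-1$ proportional to $(1-\bar\alpha_t)\sqrt{\bar\alpha_t}/\beta(t)$, so the integral in Proposition 5.1 is a multiple of $\int\sqrt{\bar\alpha_t}\,dt$.

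Now extend the linear noise rate to $t=\infty$, keeping the schedule's constant fixed. This integral is finite, so DG-CFG keeps full support. Time balancing alone gives $\omega-1\asymp1/\beta(t)\asymp(\log s)^{-1/2}$, which satisfies the schedule condition of Theorem 4.4(a). The signal factor $\sqrt{\bar\alpha_t}$ is therefore what protects the support.

## 6 Examples

### 6.1 A Gaussian Class

Let $p_0=N(0,I)$ and $q_0=(1-\pi)p_0+\pi\mu$, for any $\pi\in(0,1]$. If $\mu$ is a Student law, every constant weight $\omega>1$ gives a compactly supported output. If $\mu\propto e^{-|y|}$, the output has full support for $1<\omega<2$ and compact support for $\omega>2$. In both cases, the product density is positive everywhere.

### 6.2 Likelihood Weights Between One and Two

The toy model of [5] uses likelihood weights $1$ and $2$. For an analogue on the line, take a symmetric $q_0$ with tail $u_\alpha$ and set $p_0=(1+\frac13\tanh y)\,q_0$. Then $\kappa=2/3$ on the left and $\kappa=4/3$ on the right. The following values are evaluations of our formulas.

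| Tail | $w_c$ on the left | $M_\alpha$ at $w=3$ (left, right) | $M_\alpha$ at $w=7$ (left, right) |
|---|---|---|---|
| Power law | $3$ | $0,\ 2$ | $0,\ 3.33$ |
| $\alpha=1/2$ | $11/2+3\sqrt2$ | $0.237,\ 2.20$ | $0.003,\ 4.82$ |
| $\alpha\ge1$ | none | $0.296,\ 2.37$ | $0.059,\ 7.49$ |

For Cauchy data and $w>3$, a classifier that varies by only a factor of two removes an entire half-line.

## 7 Conclusion

The path-integral correction to CFG can be evaluated exactly in the tails. It is negligible for comparable light tails, and it turns geometric extrapolation into arithmetic extrapolation for power laws. Beyond explicit thresholds, unbounded regions of positive conditional probability become unreachable. A schedule that tends to $1$ quickly enough at high noise prevents both effects.

**Limitations and Future Work.** We assume exact scores and exact integration of the deterministic ODE. We do not give a quantitative bound on the truncation radius, and we do not decide whether support is lost exactly at the critical weights. Tail constants for stochastic samplers remain to be computed.

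## Appendix A: Proofs of Main Results

Positive constants $c,C$ may depend on the data, the schedule, and $s_0$. The symbol $\perp$ denotes the component orthogonal to $\theta$. Gradients of angular functions are spherical gradients, and they vanish when $n=1$.

Let $Z_s=X_s/\sqrt s$. Along a characteristic, (1) gives
$$\dot Z=-\frac{m_\omega}{2s^{3/2}},\qquad \frac{s\dot z}{z}=\frac{s\dot\rho}{\rho}-\frac12=-\frac{\theta\cdot m_\omega}{2\rho},\qquad s\dot\theta=-\frac{m_\omega^\perp}{2\rho}. \tag{4}$$
Also, $\nabla L_s=(m_p-m_q)/s$.

### A.1 Proof of Theorem 4.1

**Step 1: General posterior bounds.** Let $\mu\in\{p_0,q_0\}$, and fix a centered ball of $\mu$-mass at least $1/2$. As in [16], Jensen's inequality for the posterior expectation of $e^{|x-y|^2/2s}$ gives
$$|x-m_\mu|^2\le-2s\log\int e^{-|x-y|^2/2s}d\mu(y)\le(\rho+C\sqrt s)^2. \tag{5}$$
The field in (1) is smooth in $x$ and, by (5), has linear growth. It therefore generates a flow of diffeomorphisms.

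Suppose $z\le J$, and put $v=y/\sqrt s$. Then $|K-1|+|v|K\le C_J\min(|v|,1)\le C_J|v|^\epsilon$. Hence, for large $s$,
$$|F_\mu-1|+|m_\mu|/\sqrt s\le C_Js^{-\epsilon/2}\qquad(z\le J). \tag{6}$$
The Jacobian of $m_\mu$ is the posterior covariance divided by $s$, so it is positive semidefinite. Comparing $x$ with the origin and using (6) gives
$$\theta\cdot m_\mu\ge-Cs^{(1-\epsilon)/2}\qquad\text{for all }x\ne0,\ s\ge s_0. \tag{7}$$
Finally, $F_\mu\ge ce^{-C\rho/s}$, and $|y|K\le2\rho e^{z^2/2}$ when $z\ge1$. Thus, for every $\zeta>0$,
$$|m_\mu|/\rho\le\zeta+Ce^{z^2/2+C\rho/s}\,\mu(|y|>\zeta\rho)\qquad(z\ge1). \tag{8}$$

**Step 2: The finite-horizon identity of [5].** Let $\hat r_s^S$ be the sampler's density at time $s$. Along characteristics, the continuity and heat equations give
$$\frac d{ds}\log\frac{\hat r^S_s}{q_s}=\frac\omega2\big(\Delta L+\nabla L\cdot\nabla\log q_s\big),$$
$$\frac{dL}{ds}=\frac12\big(\Delta L+\nabla L\cdot\nabla\log q_s+(1-\omega)|\nabla L|^2\big).$$
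The first derivative therefore equals $\omega\,dL/ds+V/2$. Integrating by parts shows that $\log(\hat r^S/q_{s_0})$ equals the right side of (2), with both integrals stopped at $S$, plus
$$-\log F_q(X_S,S)-\omega(S)L_S(X_S). \tag{9}$$

**Step 3: Passage to the limit.** By (4) and (6), $|\dot Z|\le C_Js^{-1-\epsilon/2}$ when $z\le J+2$ and $s$ is large. Choose $s_J$ so that this bound holds on $[s_J,\infty)$ and has integral less than $1$ there. Put
$$\Omega_J=\{x:|Z^x_{s_J}|\le J+1\}.$$
This set is compact, and its characteristics satisfy $z\le J+2$ for all $s\ge s_J$.

If a characteristic has $z\le J$ at some time $s\ge s_J$, its starting point lies in the interior of $\Omega_J$. Hence $\Omega$ is the union of these interiors, and $z\to\infty$ outside $\Omega$. The same observation gives
$$\hat r^S(\Omega_J)\ge\gamma_1(|Z|\le J)\qquad(S\ge s_J).$$

By (6), the integrals in (2) converge uniformly on $\Omega_J$, and (9) tends to zero uniformly there. So $\hat r^S\to\hat r$ uniformly on each $\Omega_J$. Fatou's lemma and the last display show that $\int\hat r=1$ and that the convergence holds in total variation. ∎

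### A.2 The Posterior Near the Front

Assume $(T_\alpha)$ with $\alpha<1$. We define a region $\mathcal R$ of points $(x,s)$, a posterior mode $\lambda x$, a ball $B$ around it, and a weight $D$. The constant $z_0$ below is large and fixed.

For $\alpha=0$, set $\mathcal R=\{z\ge z_0\}$, $\lambda=1$, $B=\{|y-x|\le\rho/2\}$, and
$$D=(2\pi s)^{n/2}\rho^{-n-a}e^{z^2/2}=(2\pi)^{n/2}z^{-n-a}s^{-a/2}e^{z^2/2}.$$

For $0<\alpha<1$, put $\xi=s\rho^{\alpha-2}$. Then $z^2=\rho^\alpha/\xi$ and
$$K(\rho v)\,e^{-|\rho v|^\alpha}=e^{z^2\Phi_\xi(v)},\qquad \Phi_\xi(v)=\theta\cdot v-|v|^2/2-\xi|v|^\alpha .$$
Let $\xi_*=\max_{t>0}t^{1-\alpha}(1-t/2)$. This maximum is attained only at $\lambda_*=2(1-\alpha)/(2-\alpha)$, and $(1-\lambda_*)/\lambda_*=\nu$.

The critical points of $t\mapsto\Phi_\xi(t\theta)$ on $(0,\infty)$ solve $(1-t)t^{1-\alpha}=\alpha\xi$. The left side increases up to $\lambda_*/2$ and then decreases. Hence, for $\xi$ from $0$ to slightly beyond $\xi_*$, there is a unique local maximum at a positive $t=\lambda(\xi)\in(\lambda_*/2,1]$. The point $\lambda\theta$ is a nondegenerate local maximum of $\Phi_\xi$.

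Both $\lambda$ and $\psi(\xi)=\Phi_\xi(\lambda\theta)$ are smooth and strictly decreasing in $\xi$, with $\lambda(\xi_*)=\lambda_*$ and $\psi(\xi_*)=0$. Fix $0<c_0<\lambda_*/4$ with $c_0^{1-\alpha}\le\xi_*/4$. For a number $\xi_1>\xi_*$ chosen in the proof below, set
$$\mathcal R=\{z\ge z_0,\ \xi\le\xi_1\},\qquad B=\{|y-\lambda x|\le c_0\rho\},$$
$$D=(2\pi s)^{n/2}\det\big(-\nabla^2\Phi_\xi(\lambda\theta)\big)^{-1/2}e^{z^2\psi(\xi)} .$$
In this region,
$$z^2\ge cs^{\alpha/(2-\alpha)}. \tag{10}$$

In both cases, define
$$\delta=b_q(\theta)D,\qquad \pi_q=\frac{\delta}{1+\delta},\qquad \pi_p=\frac{\kappa(\theta)\delta}{1+\kappa(\theta)\delta}.$$

**Lemma A.1.** *In $\mathcal R$, we have $|m_\mu|\le C\rho$ and $|m_\mu^\perp|\le C\sqrt s$. The following also hold in $\mathcal R$, with $o(1)$ uniform as $z\to\infty$.*

*(i) If $D\ge1$, then $m_\mu=\lambda x+O(\sqrt s+\rho/D)$, $L=\log\kappa(\theta)+O(1/D)+o(1)$, and*
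$$|m_p-m_q|\le C\sqrt s\,\big(z^{-1}+\rho^{-\epsilon}+z/D\big).$$

*(ii) If $D$ is bounded above, then $m_\mu=\pi_\mu\lambda\rho\,(\theta+o(1))+O(s^{1/2-c})$.*

*(iii) If $\alpha=0$ and $D$ stays in a compact subset of $(0,\infty)$, then*
$$m_\mu^\perp=(s/\rho)\big(\pi_\mu\nabla\log b_\mu(\theta)+o(1)\big).$$

*Finally, (iv) if $\alpha>0$, $\xi\ge\xi_1$, and $s$ is large, then $|m_\mu|\le C$.*

*Proof.* **Step 1: Splitting the integrals.** We claim that in $\mathcal R$,
$$\int_BK\,d\mu=b_\mu(\theta)D(1+o(1)),\qquad \int_B|y-\lambda x|^2K\,d\mu\le CsD, \tag{11}$$
$$\int_{B^c}K\,d\mu\le C+Ce^{-cz^2}D,\qquad \int_{B^c}|y|K\,d\mu\le Cs^{1/2-c}+C\rho e^{-cz^2}D. \tag{12}$$
We also claim that $\int_{B^c}K\,d\mu\to1$ when $D$ is bounded and $z\to\infty$.

*Power tails.* Since $K=e^{z^2/2}e^{-|y-x|^2/2s}$, (11) follows from $(T_0)$ and Gaussian integration.

On $\{|y|\le s/\rho\}\subset B^c$ we have $K\le e$. This set contributes the first terms in (12), by the moment assumption and $s/\rho\le\sqrt s$. On the rest of $B^c$, we have $K\le e^{3z^2/8}$ and $|y|K\le C\rho e^{3z^2/8}$, and the total $\mu$-mass is at most $Cz^{2a}\rho^{-a}$. Since $D\asymp z^{-n}\rho^{-a}e^{z^2/2}$, this gives the second terms.

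If $D$ is bounded and $z\to\infty$, then $s\to\infty$ and $z^2\le C\log s$. Thus $\rho/s\to0$, and dominated convergence proves the last claim.

*Stretched-exponential tails.* For $\xi\le\xi_*$, the only nonzero global maximizer of $\Phi_\xi$ is $\lambda\theta$. The origin is also a maximizer only at $\xi=\xi_*$. By compactness and nondegeneracy, we can choose $\xi_1>\xi_*$ so that, for $\xi\le\xi_1$:

- $\Phi_\xi(v)\le\psi-c|v-\lambda\theta|^2$ when $|v-\lambda\theta|\le c_0$;
- $\Phi_\xi(v)\le\psi-c(1+|v|^2)$ when $|v-\lambda\theta|\ge c_0$, provided that $|v|\ge c_0$ or $\xi\le\xi_*/2$.

Laplace's method, uniformly in $\xi\in[0,\xi_1]$, gives (11). The second inequality gives the second terms in (12).

It remains to consider $|y|\le c_0\rho$ when $\xi\ge\xi_*/2$. This set lies in $B^c$, and on it $\log K\le\rho|y|/s\le|y|^\alpha/2$. It therefore contributes $O(1)$ to both integrals in (12). If $D$ is bounded and $z\to\infty$, then eventually $\xi\ge\xi_*/2$, so $s\to\infty$ and $\rho/s\to0$. Dominated convergence again proves the last claim.

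**Step 2: Posterior means.** For large $z_0$, the claims give $F_\mu\ge c(1+D)$. Dividing the integrals by $F_\mu$ proves the two general bounds, part (ii), and the first two assertions of (i).

For the remaining assertion of (i), let a superscript $B$ indicate that the posterior is conditioned on $B$. By (12),
$$m_\mu-m_\mu^B=O(\rho/D+\rho e^{-cz^2}).$$
On $B$, the ratio $\ell=p_0/q_0$ equals $\kappa(\theta)+O(|y-\lambda x|/\rho+\rho^{-\epsilon})$. Hence (11) gives
$$|m_p^B-m_q^B|=\frac{|\operatorname{Cov}^B_q(\ell(Y),Y)|}{\mathbb E^B_q\ell(Y)}\le C\sqrt s\,(z^{-1}+\rho^{-\epsilon}).$$

For (iii), expand $b_\mu(y/|y|)|y|^{-n-a}$ to first order at $x$. The relative remainder on $B$ is $O(|y-x|^2/\rho^2)$, so
$$\int_By^\perp K\,d\mu=b_\mu D\Big[\frac s\rho\nabla\log b_\mu+O\big(\sqrt s\,(z^{-2}+\rho^{-\epsilon})\big)\Big].$$
Here $z^2\asymp\log s$. This error and the contribution from $B^c$ are therefore $o(\sqrt s/z)=o(s/\rho)$.

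For (iv), the definition of $\xi_*$ gives $K(y)\le e^{(\xi_*/\xi_1)|y|^\alpha}$, so $\int|y|K\,d\mu\le C$. Also, $\rho/s\to0$ uniformly in this region as $s\to\infty$, so $F_\mu\to1$. ∎

We also need the evolution of $\delta$. Along characteristics in $\mathcal R$,
$$\frac{s\dot\delta}{\delta}=-\frac{\lambda^2z^2}2\Big(\frac{1-\lambda}\lambda+\frac{\theta\cdot m_\omega}{\lambda\rho}\Big)+O(1). \tag{13}$$
To see this for $\alpha>0$, write $z^2\psi=\rho t/s-t^2/2s-t^\alpha$ at its critical point $t=\lambda\rho$, and differentiate using (4). The prefactors in $\delta$ contribute $O(1)$. For $\alpha=0$, direct differentiation gives the more precise formula
$$\frac{s\dot\delta}{\delta}=-\frac{z^2-n-a}2\,\frac{\theta\cdot m_\omega}{\rho}-\frac a2+O(1/z). \tag{14}$$

### A.3 Proof of Theorem 4.2

Take $x_j=R_j\theta_j$ with $R_j\to\infty$ and $\theta_j\to\theta_*$. Convergence along every such sequence implies uniform convergence on the sphere. Unless an argument is shown, $\kappa,k,A,N$ are evaluated at $\theta_*$.

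Steps 1–4 treat $\alpha<1$. Fix a small $\eta>0$. Terms $o(1)$ tend to zero as $j\to\infty$ with $\eta$ fixed. The constants in Steps 1 and 3 do not depend on $\eta$.

**Step 1: Before the front.** Initially the characteristic lies in $\mathcal R$, and $\delta(s_0)\to\infty$. Let $s_1$ be the first time at which $\delta=1/\eta$, or $\rho=R_j/2$, or the characteristic reaches a boundary $z=z_0$ or $\xi=\xi_1$ of $\mathcal R$.

Until this time, $z\to\infty$ uniformly. For $\alpha=0$, this follows from $z^{-n}e^{z^2/2}\ge c\rho^a$. For $\alpha>0$, it follows from $z^2=\rho^\alpha/\xi$. In the latter case, $D\ge1$ and (10) also give $\xi\le\xi_*+o(1)$. So the boundary of $\mathcal R$ is not reached.

Lemma A.1(i) gives $\theta\cdot m_\omega\ge\lambda\rho/2$. By (4) and (13),
$$s\dot z\le-cz,\qquad s\dot\delta\le-cz^2\delta .$$
Thus $s_1<\infty$, and
$$\int_{s_0}^{s_1}\frac1z\frac{ds}s=o(1),\qquad \int_{s_0}^{s_1}\frac{z^2}\delta\frac{ds}s\le C\eta .$$
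Since $|s\dot\theta|\le C/z$ and $s\dot\rho/\rho\ge-C(1/z+1/\delta)$, we obtain $\theta=\theta_*+o(1)$ and $\rho\ge(1-o(1))R_j$ throughout. Consequently $\delta(s_1)=1/\eta$. Moreover $s_1\to\infty$, because $D\to\infty$ when $s$ is bounded and $\rho\to\infty$.

Using $\rho\ge\max(R_j/2,\sqrt s)$, we get
$$\int_{s_0}^{s_1}|\nabla L|^2ds\le C\int_{s_0}^{s_1}\Big(z^{-2}+\rho^{-2\epsilon}+\frac{z^2}{\delta^2}\Big)\frac{ds}s\le C\eta^2+o(1). \tag{15}$$

For each fixed $s$, Lemma A.1(i) gives $L_s(X_s)\to\log\kappa$. Taking $s=s_0$ proves the first limit of the theorem. The function $L$ is bounded, because $p_0/q_0$ is bounded above and away from zero. By dominated convergence,
$$\omega(s_0)L_{s_0}(x_j)+\int_{(s_0,\infty)} L_s(X_s)\,d\omega(s)\to w\log\kappa. \tag{16}$$

**Step 2: Inside the front.** Introduce the clock $d\tau=\frac12\lambda^2z^2\,ds/s$, with $\tau(s_1)=0$. Suppose that $s\ge s_1$ and that $\delta$ stays in a fixed compact subset of $(0,\infty)$. For $\alpha=0$, we then have $z^2\sim a\log s$. For $\alpha>0$, (10) gives $\psi(\xi)\to0$, so $\xi\to\xi_*$.

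In both cases the characteristic stays in $\mathcal R$, and $(1-\lambda)/\lambda\to\nu$. Lemma A.1(ii) and (13) give, uniformly in such $s$,
$$\frac{d\log\delta}{d\tau}=-H+o(1),\qquad \frac{d\theta}{d\tau}=o(1),\qquad \frac V2\frac{ds}{d\tau}=G+o(1), \tag{17}$$
where
$$H(\delta,\theta)=\nu+w\pi_p+(1-w)\pi_q,\qquad G(\delta,\theta)=w(w-1)(\pi_p-\pi_q)^2 .$$
At $\theta_*$ we have $H=N/P$, where $P=(1+\delta)(1+\kappa\delta)$.

The function $H$ is bounded and Lipschitz in $(\log\delta,\theta)$. By Grönwall's inequality, $\delta$ converges on bounded $\tau$-intervals to the solution of
$$\bar\delta'=-\bar\delta H(\bar\delta,\theta_*),\qquad \bar\delta(0)=1/\eta .$$

First suppose that $N$ has a positive zero, or that $\alpha=k=0$. Then $w\notin[0,1]$ and $\kappa\ne1$. If $N$ has a positive zero and $\eta$ is small, $\bar\delta$ decreases to the largest such zero, where $G>0$. If $\alpha=k=0$, then $\bar\delta\to0$ and $G/(\delta H)\asymp1/\delta$ near zero.

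Either way, $\int_0^\infty G(\bar\delta,\theta_*)\,d\tau=\infty$. For large $j$, we also have $V\ge0$ on $[s_1,\infty)$. Equations (2), (15), and (16) now give $\hat r(x_j)/q_{s_0}(x_j)\to0$ along points of $\Omega$. Outside $\Omega$ the ratio is already zero. This proves all the cases in which $M_\alpha=0$.

In the remaining cases, $N>0$ on $(0,\infty)$, and $k>0$ if $\alpha=0$. The characteristic reaches $\delta=\eta$ at a time $s_2$, after a bounded interval of $\tau$. At that time $\theta=\theta_*+o(1)$, and
$$\frac12\int_{s_1}^{s_2}V\,ds\to\int_\eta^{1/\eta}\frac{G}{\delta H}\,d\delta. \tag{18}$$

**Step 3: After the front.** We show that $x_j\in\Omega$ for large $j$, and that
$$\int_{s_2}^\infty|\nabla L|^2ds\le C\eta+o(1). \tag{19}$$
While the characteristic is in $\mathcal R$ with $\delta\le2\eta$, Lemma A.1(ii) gives
$$|m_\mu|\le C(\rho\delta+s^{1/2-c}),\qquad s|\nabla L|^2\le C(z^2\delta^2+s^{-2c}). \tag{20}$$

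*Case $\alpha>0$.* In this region $\psi<0$, since $s$ is large. Hence $(1-\lambda)/\lambda>\nu$. For small $\eta$, equations (4), (13), and (20) give
$$s\dot\delta\le-cz^2\delta,\qquad s\dot\xi\ge\alpha\xi/4 .$$
The characteristic therefore reaches $\xi=\xi_1$ in finite time, with $\delta\le\eta$ throughout. By (20), this part contributes at most $C\eta^2+o(1)$ to (19).

By Lemma A.1(iv), $\dot\xi>0$ whenever $\xi=\xi_1$, so the characteristic never returns. From then on $|m_\mu|\le C$. Thus $Z$ converges, and the remaining contribution is at most $C/s_2$.

*Case $\alpha=0$.* Follow the characteristic while
$$\delta\le2\eta,\qquad z\ge z(s_2)/2,\qquad |\theta-\theta_*|\le\sqrt\eta .$$
In this region $z^2\le C\log s$, and Lemma A.1(ii) gives
$$\theta\cdot m_\omega/\rho=\delta\big(k+O(\sqrt\eta)+o(1)\big)+O(s^{-c}/z).$$
For small $\eta$ and large $j$, (14) yields
$$s\dot\delta\le-\tfrac k4z^2\delta^2-\tfrac a4\delta .$$
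So $\delta$ decreases, and $\int(z^2\delta^2+\delta)\,ds/s\le C\eta$. By (4) and (20), the total variations of $\theta$ and $\log z$ are at most $C\eta+o(1)$. None of the three constraints can therefore fail. It follows that $z$ is bounded along each such characteristic, and (20) gives (19).

**Step 4: Evaluating the integral.** Combine (2) with (15), (16), (18), and (19). Letting $j\to\infty$ and then $\eta\to0$ shows that the limit is $\kappa^we^{-I}$, where
$$I=\int_0^\infty\frac{w(w-1)(\kappa-1)^2\,\delta}{P(\delta)N(\delta)}\,d\delta .$$
Put $\tilde k=1+\kappa-k$. We have the identities
$$N=\nu P+\delta(k+\kappa\delta),\qquad \kappa P-(k+\kappa\delta)(\tilde k+\kappa\delta)=w(w-1)(\kappa-1)^2 .$$
They show that the integrand equals
$$-\frac{\tilde k+\kappa\delta}P+\frac{\kappa\delta+\nu(\tilde k+\kappa\delta)}N=\frac{(w-1)\kappa}{1+\kappa\delta}-\frac w{1+\delta}+\frac{N'-A}{2N}.$$
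For $\nu=0$, the last term is $\kappa/(k+\kappa\delta)$, and $I=\log(\kappa^w/k)$. For $\nu>0$,
$$I=(w-1)\log\kappa+\frac12\log\frac{(1+\nu)\kappa}\nu-\frac A2\int_0^\infty\frac{d\delta}N .$$
Since $\nu/(1+\nu)=\alpha/(2-\alpha)$, these are the stated formulas.

**Step 5: Light tails.** Let $\alpha\ge1$ and $U(y)=(1+|y|^{2\alpha})^{1/2}$. Both posteriors lie within constant factors of the probability measure $\Pi\propto Ke^{-U}$, uniformly in $(x,s)$. Variances under them are therefore at most constant multiples of variances under $\Pi$.

We use three standard facts.

- If $\Pi\propto e^{-W}$ with $W\in C^2$ and $\nabla^2W\succ0$, then $\operatorname{Var}_\Pi f\le\mathbb E_\Pi\langle(\nabla^2W)^{-1}\nabla f,\nabla f\rangle$ [17].
- Marginals of log-concave laws are log-concave [17].
- A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [18].

Here $\nabla^2W=\nabla^2U+I/s$. The Hessian of $U$ is positive definite away from the origin, and its tangential eigenvalues are at least $c/|y|$ for $|y|\ge1$.

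Let $f$ be a smooth function equal to zero for $|y|\le1$ and to $\kappa(y/|y|)$ for $|y|\ge2$. Its gradient is tangential and $O(1/|y|)$ for $|y|\ge2$, so $\operatorname{Var}_\Pi f\le C\,\mathbb E_\Pi(1+|Y|)^{-1}$. The ratio $\ell=p_0/q_0$ satisfies $|\ell-f|\le C(1+|y|)^{-\epsilon}$.

For any unit vector $e$, let $v=\operatorname{Var}_\Pi(e\cdot Y)\le s$. The density bound and $2\epsilon<1$ give
$$\operatorname{Var}_\Pi\ell\le C\,\mathbb E_\Pi|e\cdot Y|^{-2\epsilon}\le Cv^{-\epsilon}.$$
Under the $q$-posterior, $m_p-m_q=\operatorname{Cov}(\ell(Y),Y)/\mathbb E\ell(Y)$. By Cauchy–Schwarz, $|e\cdot(m_p-m_q)|^2\le Cv^{1-\epsilon}$. Hence
$$|m_p-m_q|^2\le Cs^{1-\epsilon},\qquad |\nabla L_s|^2\le Cs^{-1-\epsilon}. \tag{21}$$
Equations (4), (7), and (21) imply $\dot z\le Cs^{-1-\epsilon/2}$. Thus $\Omega=\mathbb R^n$.

Now keep $s$ bounded and let $\rho\to\infty$. The mode $y_*$ of $\Pi$ lies on the ray through $x$ and tends to infinity. Strong convexity and the identity $\mathbb E_\Pi\langle\nabla W,Y-y_*\rangle=n$ give $\mathbb E_\Pi|Y-y_*|^2\le ns$. Therefore $m_\mu^\perp=O(1)$ and $\mathbb E_\Pi|\ell-\kappa(\theta)|^2\to0$. It follows that $L_s-\log\kappa(\theta)\to0$ and $\nabla L_s\to0$.

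On bounded time intervals, linear growth of the field gives $|X_s^{x_j}|\to\infty$ uniformly, and then (4) gives $\theta\to\theta_*$. So (16) holds again. By (21) and dominated convergence, $\int V\,ds\to0$. The limit is $\kappa^w$. ∎

### A.4 Proof of Theorem 4.3

The polynomial $N$ is negative somewhere on $(0,\infty)$ exactly when
$$k+\nu(1+\kappa)<-2\sqrt{\nu(1+\nu)\kappa}.$$
For $\kappa<1$, this is the condition $w>w_c$.

By compactness, it suffices to take a sequence as in Appendix A.3 with $\theta_*\in\Theta$, and to show that $x_j\notin\Omega$ for large $j$. We show that after $s_1$, the odds $\delta$ remain forever in a compact subset of $(0,\infty)$. By Step 2 of that appendix, this forces $z\to\infty$ as $s\to\infty$.

**Step 1: Stretched-exponential tails.** Choose $0<\delta_-<1/\eta$ such that
$$H(\delta_-,\theta)<0<H(1/\eta,\theta)$$
on a closed neighborhood of $\theta_*$. By (17), $\delta$ cannot leave $[\delta_-,1/\eta]$ while $\theta$ stays in this neighborhood. By (4) and (10), the total angular motion is at most
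$$C\int_{s_1}^\infty s^{-1-\alpha/(4-2\alpha)}\,ds=o(1).$$
Neither exit can occur.

**Step 2: Power tails.** The angular speed now need not be integrable, so we use its sign. By Sard's theorem, choose a regular value $\kappa_1$ of $\kappa(\cdot)$ in $(\kappa(\theta_*),1-1/w)$. On $\Theta_1=\{\theta:\kappa(\theta)\le\kappa_1\}$, the function $H$ has the sign of
$$g=\log\frac{\delta}{\delta_+(\theta)},\qquad \delta_+(\theta)=-\frac{k(\theta)}{\kappa(\theta)}>0 .$$

Fix a small $\zeta>0$. Since $\bar\delta(\tau)\to\delta_+(\theta_*)$, the characteristic enters $\{|g|<\zeta\}$ with $\theta$ in the interior of $\Theta_1$. By (17), $dg/d\tau=-H+o(1)$. For large $j$, it therefore cannot exit through $|g|=\zeta$.

It remains to exclude an exit through $\kappa(\theta)=\kappa_1$. Lemma A.1(iii) and (4) give
$$s\frac d{ds}\log\kappa(\theta)=-\frac1{2z^2}\Big(w\pi_p|\nabla\log\kappa|^2+H\,\nabla\log b_q\cdot\nabla\log\kappa+o(1)\Big).$$
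Near the regular level set, the first term is bounded below by a positive constant, whereas $H=O(\zeta)$. The derivative is negative for small $\zeta$ and large $j$. The characteristic is therefore trapped. ∎

### A.5 Proofs of Theorem 4.4 and Proposition 5.1

Equation (1) gives
$$\frac{2s\dot\rho}\rho=\omega\,\frac{\theta\cdot(x-m_p)}\rho-(\omega-1)\frac{\theta\cdot(x-m_q)}\rho. \tag{22}$$

**Step 1: A barrier criterion.** Suppose that $\bar\rho(s)/\sqrt s\to\infty$, and that for all $s\ge s_1$, characteristics can cross the sphere $\rho=\bar\rho(s)$ only outward. Then $\Omega$ is contained in the preimage of the ball of radius $\bar\rho(s_1)$ under $x\mapsto X^x_{s_1}$. This preimage is compact, so it lies in some ball $\{|x|\le R\}$. Moreover,
$$\hat r^S(|x|>R)\le\gamma_S(|x|>\bar\rho(S))\qquad(S\ge s_1).$$
For the barriers below, this also proves the bounds in Remark 4.5.

**Step 2: Case (a).** Choose $a''\in(a,a')$ and set $\bar\rho=\sqrt{a''s\log s}$. On this sphere, (8) with $\zeta=s^{-c}$ and Markov's inequality give $|m_p|/\rho\le Cs^{-c}$, provided $c$ is small.

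Restrict the integral in (5) to the ball of radius $\sqrt s$ around $x$. For $q_0$, this integral is at least $cz^{-n-a}s^{-a/2}$. Hence $|x-m_q|/\rho\le\sqrt{a/a''}+o(1)$. By (22), for large $s$,
$$\frac{2s\dot\rho}\rho\ge1+c(\omega-1)-Cs^{-c}>1+\frac1{\log s}=\frac{2s\dot{\bar\rho}}{\bar\rho}.$$

**Step 3: Case (b).** Set $\bar\rho=(s/\xi)^{1/(2-\alpha)}$ for a small fixed $\xi>0$. On this sphere $\rho^\alpha=\xi z^2$. For each fixed $\zeta>0$, the moment assumption gives $p_0(|y|>\zeta\rho)\le C_{\zeta,\xi}\, e^{-2z^2}$. Since $\rho/s=o(z^2)$, (8) gives $m_p=o(\rho)$.

Restricting (5) to the unit ball around $x$ gives $|x-m_q|^2\le Cs\rho^\alpha=C\xi\rho^2$, with $C$ independent of $\xi$. Thus, for small $\xi$ and large $s$,
$$\frac{2s\dot\rho}\rho\ge w-(w-1)\sqrt{C\xi}-o(1)>\frac2{2-\alpha}=\frac{2s\dot{\bar\rho}}{\bar\rho}.$$

**Step 4: Cases (c) and (d).** Suppose that some characteristic has $z\to\infty$. We first show that $\xi=s\rho^{\alpha-2}\to\infty$. This is immediate when $\alpha=2$.

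In case (c), $q_s$ is radially nonincreasing, being a convolution of two such densities. Hence $\theta\cdot(x-m_q)\ge0$. Equations (5) and (22) give $2s\dot\rho/\rho\le w+o(1)$. So $\rho\le s^{w/2+o(1)}$, and again $\xi\to\infty$.

For both laws, $\mu(|y|>\zeta\rho)\le Ce^{-c\zeta^\alpha\xi z^2}$. By (8), $m_\mu=o(\rho)$, and then (4) gives $z=s^{o(1)}$.

Apply (8) once more, with $\zeta=\rho^{-1/2}$. The tail probability is at most $Ce^{-cs^{\alpha/4}}$, so $|m_\mu|\le C\rho^{1/2}=s^{1/4+o(1)}$. By (4), $\dot Z$ is integrable, contradicting $z\to\infty$. Theorem 4.1 now gives $\Omega=\mathbb R^n$. ∎

**Step 5: Proposition 5.1.** Write $m_\omega=m_p+(\omega-1)(m_p-m_q)$. By (4), (5), and (7),
$$\dot z\le Cs^{-1-\epsilon/2}+C\,\frac{|\omega(s)-1|}s\,(1+z).$$
Grönwall's inequality bounds $z$ along every characteristic. ∎
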